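# Popularity Ordering in Networks of Similarity Caches

Claude

*Autonomous unpublished manuscript*

**Abstract.** A similarity cache may answer a request with a nearby object, at an approximation cost. Garetto, Leonardi and Neglia showed that, in chains and equi-depth trees fed at the leaves, a continuous approximation of the placement problem is solved by popularity thresholds. We study the placement problem itself, for objects in $\mathbb R^d$ and approximation cost $\|x-y\|^\gamma$ in any norm. We work in the limit where caches grow and retrieval costs remain comparable to approximation costs. If all ingress nodes share one popularity profile up to a factor, then in every network the mean retrieval cost of asymptotically optimal allocations is non-increasing in popularity. For chains with a continuous profile without plateaus, this ordering takes the threshold form if and only if the unit ball tiles space by translations. For arbitrary integrable request densities, a convex program yields random allocations whose limit cost is within a factor $\Gamma(2+\gamma/d)$ of the optimum.

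## 1. Introduction

In a network of similarity caches, a request pays a retrieval cost to reach a cache and an approximation cost for the object found there. For finite catalogs, placement algorithms were proposed in [1, 3, 4]. A single cache with a continuous request space was studied in [2] and, as a learning problem, in [5].

The closest work is that of Garetto, Leonardi and Neglia [1, Sect. 4]. Working in the plane with the 1-norm, they replace the placement problem on a chain by a program that gives each cache an exclusive region of the object space. They prove that the best regions are ordered by popularity, with the most popular objects nearest to the user, and they extend this to equi-depth trees. They also argue that the structure disappears in a tandem fed at both nodes. They compare their program with the placement problem numerically, but do not prove that it is its limit.

One cache with a repository is a quantizer with a truncated loss. For that case, extensions of Zador's high-resolution formula [6, 7] were obtained by Dereich and Vormoor [8] and, in the plane, by Bourne, Schmitzer and Wirth [9]. The latter also found that regions of low density may receive no points. These works concern one codebook and one source. We know of no structure theorem for the placement problem with several caches.

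This paper proves the following results, all in the large-cache limit of Section 2.

1. The optimal cost converges, for every network, norm and family of integrable request densities (Proposition 3.2).
2. Our main result is that, under a common popularity profile, the mean retrieval cost is non-increasing in popularity **in every network, for every norm and in every dimension** (Proposition 3.3). Requests may enter at any node, so the tandem of [1] is included.
3. On chains and equi-depth trees, the program and the thresholds of [1] are asymptotically exact when the unit ball tiles by translations. For every other norm, both fail for every continuous profile without plateaus (Proposition 4.3 and Section 4.4).
4. On chains in the Euclidean plane with quadratic cost, thresholds are exact if the marginal values of a slot at the different caches are within a factor 2.4 and all requested objects are popular enough (Proposition 4.4).
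5. In every network, a convex program approximates the limit cost within a factor $\Gamma(2+\gamma/d)$ (Proposition 5.1).

Several tools are borrowed. The decomposition into cubes and the dual formula adapt the single-codebook arguments of [7, 8]. The ball bound and the random-codebook bound go back to Zador [6]. The polygon counting in Section 4.3 follows Fejes Tóth [10] and its use for power diagrams in [11, 12].

## 2. Assumptions and problem formulation

Objects are the points of $\mathbb R^d$. Approximating $x$ by $y$ costs $\|x-y\|^\gamma$, where $\gamma>0$ and the norm has unit ball $B$ of volume $v$. Put
$$a=\gamma/d,\qquad \alpha=1/(1+a).$$

There are finitely many ingress nodes $i$, and caches $j=1,\dots,N$. Requests enter at $i$ with an integrable density $\lambda_i\ge0$, and the total rate is positive. Reaching cache $j$ from $i$ costs $h_{ij}\in[0,\infty]$, so any topology and any routing restriction can be represented. The index $N+1$ denotes the repository, which holds every object and is reached at finite cost. Let $H=\max_i h_{i,N+1}$.

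Fix $\kappa_1,\dots,\kappa_N>0$. In the $n$-th system, cache $j$ stores a set $A_j$ of at most $\kappa_jn$ objects, and the retrieval costs are $n^{-a}h_{ij}$. This scaling keeps the two kinds of cost comparable, and it leaves the minimizers of the program of [1] unchanged. After multiplying all costs by $n^a$, optimal forwarding gives
$$u_i(x)=\min_{j\le N+1}\big[h_{ij}+n^a\operatorname{dist}(x,A_j)^\gamma\big],\qquad \mathcal C_n(A)=\sum_i\int\lambda_iu_i ,$$
where $A_{N+1}=\mathbb R^d$. We write $\sigma_i^n(x)$ for the serving node, with ties broken in any Borel way.

Let $V_n=\inf_A\mathcal C_n(A)$. A sequence of allocations $A^n$ is *asymptotically optimal* if $\mathcal C_n(A^n)-V_n\to0$.

The requests have a *common profile* if $\lambda_i=\beta_i\lambda$, with $\beta_i>0$ and $\sum_i\beta_i=1$. We then call $\lambda(x)$ the popularity of $x$. The trees and the tandem of [1] satisfy this assumption.

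## 3. The continuous limit of a general network

### 3.1 Preliminary: patterns

A *pattern* $P$ consists of a cube of side $L$, finite sets $A_1,\dots,A_N\subset\mathbb R^d$, and a Borel rule that forwards each request $(i,x)$, with $x$ in the cube, to a reachable nonempty node. The rule need not be optimal. Costs in a pattern are computed with $n=1$.

For $x$ uniform in the cube, define:

- $w_{ij}$, the fraction of the requests of $i$ sent to $j$;
- $r_i$ and $e_i$, the mean retrieval and approximation costs of the requests of $i$, and $c_i=r_i+e_i$;
- $\rho_j=|A_j|/L^d$, the storage density of cache $j$.

We use two operations. *Dilation* by $s$ preserves $w$ and $r$, multiplies $e$ by $s^\gamma$, and multiplies $\rho$ by $s^{-d}$. *Replication* fills a larger cube with copies of the pattern. It preserves $w$ and $r$, and does not increase $e$ or $\rho$.

An allocation of the $n$-th system gives rise to local patterns. Let $L_n=n^{1/(2d)}$ and partition $\mathbb R^d$ into cubes of side $L_nn^{-1/d}$. In each cube, keep the stored objects that lie in it. Send to the repository all requests within distance $H^{1/\gamma}n^{-1/d}$ of the cube's complement. Every other request keeps its serving node and its cost, because $u_i\le H$. Finally, magnify the cube by $n^{1/d}$.

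Let $P_n(x)$ be the pattern obtained from the cube containing $x$. Its parameters are written $w^n_{ij}(x)$, $c_i^n(x)$, and so on. Note that $c_i^n\le H$ and $\int\rho_j^n=|A_j|/n\le\kappa_j$.

**Lemma 3.1.** *For every sequence of allocations and every integrable $f$,*
$$\int f\,\mathbf 1\{\sigma_i^n=j\}=\int fw^n_{ij}+o(1),\qquad \int fu_i=\int fc_i^n+o(1).$$

*Proof.* Let $\Pi_n$ denote averaging over the cubes. Their side tends to zero, so $\Pi_nf\to f$ in $L^1$. For uniformly bounded $g_n$, this gives
$$\int f(g_n-\Pi_ng_n)=\int(f-\Pi_nf)g_n\to0.$$
The rerouted requests fill a fraction $O(1/L_n)$ of each cube. Hence the cube averages of $\mathbf 1\{\sigma^n_i=j\}$ and $u_i$ differ from $w_{ij}^n$ and $c_i^n$ by $O(1/L_n)$, uniformly in $x$. ∎

### 3.2 The limit cost

For a vector of rates $\ell\ge0$ and a vector of slot prices $p\in\mathbb R_+^N$, define
$$\Phi(\ell,p)=\inf_P\,[\ell\cdot c+p\cdot\rho],\qquad D(p)=\int\Phi(\boldsymbol\lambda(x),p)\,dx-p\cdot\kappa,$$
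where $\boldsymbol\lambda=(\lambda_i)_i$. The function $\Phi$ is concave and upper semicontinuous. The empty pattern shows that $0\le\Phi\le H\sum_i\ell_i$.

**Proposition 3.2.** *The limit $V=\lim V_n$ exists and equals $\max_{p\ge0}D(p)$. For every maximizer $p$ and every asymptotically optimal sequence, the defect*
$$\Delta_n=\boldsymbol\lambda\cdot c^n+p\cdot\rho^n-\Phi(\boldsymbol\lambda,p)\ \ge 0$$
*satisfies $\int\Delta_n\to0$.*

The proof follows established lines and is given in Appendix A.

Unless stated otherwise, $p$ is from now on a fixed maximizer. Every subsequence has a further subsequence along which $\Delta_n\to0$ almost everywhere. When proving statements about limits of integrals, we may therefore assume that $\Delta_n\to0$ almost everywhere.

### 3.3 Popularity ordering

Assume a common profile, and put $r=\sum_i\beta_ir_i$ and $e=\sum_i\beta_ie_i$. The *value* of a pattern at popularity $t$ is $t(r+e)+p\cdot\rho$. Its infimum over patterns is $\varphi(t)=\Phi(t\beta,p)$. In the $n$-th system, the mean retrieval cost of the requests for $x$ is
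$$R_n(x)=\sum_i\beta_i\,h_{i,\sigma_i^n(x)} .$$

**Proposition 3.3.** *For every network, norm and common profile, there is a non-increasing function $F:(0,\infty)\to[0,H]$ with the following property. For every asymptotically optimal sequence and every Borel set $E\subseteq\{\lambda>0\}$,*
$$\int_E\lambda F(\lambda+)\le\liminf_n\int_E\lambda R_n\le\limsup_n\int_E\lambda R_n\le\int_E\lambda F(\lambda-),\tag{1}$$
*where $F(t\pm)$ are the one-sided limits. In particular, if $E$ and $E'$ have positive request rate and every object of $E$ is strictly more popular than every object of $E'$, then*
$$\limsup_n\frac{\int_E\lambda R_n}{\int_E\lambda}\le\liminf_n\frac{\int_{E'}\lambda R_n}{\int_{E'}\lambda}.$$

*Proof.* For $y>0$, let
$$G(y)=\inf_P\,[r+y(e+p\cdot\rho)].$$
This function is concave and non-decreasing, with values in $[0,H]$.

Fix $t>0$ and put $\tau=t^{\alpha-1}$. Dilation by $t^{1/(d+\gamma)}$ is a bijection of the set of patterns. It preserves $r$, multiplies $e$ by $1/\tau$, and multiplies $\rho$ by $1/(\tau t)$. Therefore
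$$G(y)=\inf_P\Big[r+\frac y\tau\Big(e+\frac{p\cdot\rho}t\Big)\Big]\quad\text{for all }y>0,\qquad\text{and so}\qquad \varphi(t)=tG(\tau).\tag{2}$$

Consider supporting lines of $G$ at two points $\tau_1<\tau_2$. The second minus the first is affine, non-negative at $\tau_1$ and non-positive at $\tau_2$. It is thus non-negative at $0$, so the second line has an intercept at least as large as the first.

Let $F(t)$ be the intercept of some supporting line at $t^{\alpha-1}$. Then $F$ is non-increasing and takes values in $[0,H]$. Moreover, every supporting line at $t^{\alpha-1}$ has its intercept in $[F(t+),F(t-)]$.

Now take $x$ with $t=\lambda(x)>0$ and $\Delta_n(x)\to0$. By the definition of the defect, at this point
$$e^n+\frac{p\cdot\rho^n}t=G(\tau)-r^n+\frac{\Delta_n}t .$$
Let $\bar r$ be a limit point of $r^n(x)$. Inserting $P_n(x)$ in (2) and passing to the limit gives
$$G(y)\le\bar r+\frac y\tau\big(G(\tau)-\bar r\big)\quad\text{for all }y>0 .$$
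The right side is a supporting line at $\tau$ with intercept $\bar r$. Hence $\bar r\in[F(t+),F(t-)]$.

Since $0\le r^n\le H$, Fatou's lemma gives (1) with $r^n$ in place of $R_n$, and Lemma 3.1 gives (1) itself. The last claim follows because $F(t-)\le F(t'+)$ whenever $t>t'$. ∎

**Remark 1.** If the level sets $\{\lambda=t\}$, $t>0$, are null, the two ends of (1) coincide. All asymptotically optimal sequences then have the same local mean retrieval cost $F(\lambda(x))$. The threshold structure of [1] corresponds to a step function $F$.

### 3.4 Popular objects and the repository

The next lemma is used in Sections 4.3 and 4.5. It holds for any prices $p\ge0$.

**Lemma 3.4.** *Assume a common profile and $g_i:=h_{i,N+1}-\min_{j\le N}h_{ij}>0$ for all $i$. Put*
$$K=C\max_i\big(\beta_ig_i^{1+1/a}\big)^{-1},$$
*where $C$ is a suitable constant depending only on the norm and $\gamma$. If $t>K\max_jp_j$, then $\varphi(t)$ is the infimum of the value over patterns that never use the repository.*

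*Proof.* Choose $\delta\in(0,1)$ such that $s^\gamma$ varies by at most $1/3$ on every subinterval of $[0,1]$ of length $\delta$. Take any pattern, replicate it to a large cube, and forward optimally.

Suppose that every cache offers some request $(i,x)$ a cost above $h_{i,N+1}$. Then every request of $i$ within distance $\delta g_i^{1/\gamma}$ of $x$ pays at least $h_{i,N+1}-g_i/3$. After $x$ is stored at the cache nearest to $i$, these requests pay at most $h_{i,N+1}-2g_i/3$. They fill a part of the cube of volume at least $\delta'g_i^{1/a}$, where $\delta'>0$ depends only on the norm and $\gamma$.

With $C=3/\delta'$, the saving $t\beta_i\delta'g_i^{1+1/a}/3$ exceeds the price of the slot. Each such step saves a fixed amount, so the process stops. At that point all requests can be sent to caches at no extra cost. ∎

## 4. Specific topologies

### 4.1 Preliminary: one cache

Zador's constant is $q=\inf\rho^ae$, over patterns with one ingress and one cache that serves the whole cube [7]. Put $q_B=\alpha v^{-a}$.

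Suppose a cache of density $\rho$ serves a fraction $w$ of the cube. It approximates at most a fraction $v\rho y^{1/a}$ of the cube at cost $\le y$. Its contribution to $e$ is therefore at least
$$\int_0^\infty(w-v\rho y^{1/a})_+\,dy=q_B\,w^{1+a}\rho^{-a}.\tag{3}$$
In particular $q\ge q_B$, which is the classical ball bound.

We say that $B$ *tiles* if some family of its translates covers almost every point exactly once. The "if" part of the next lemma is classical. The converse may be folklore, and we include a proof.

**Lemma 4.1.** *$q=q_B$ if and only if $B$ tiles.*

*Proof.* If $B$ tiles, store the centres of the $(1+o(1))L^d/v$ tiles that meet a cube of side $L\to\infty$. Each tile contributes at most $\int_B\|x\|^\gamma dx=\alpha v$ to the total cost, so $q\le q_B$.

Conversely, let $q=q_B$. By dilation, there are patterns $P_m$ with $\rho=1/v$ and $e\to\alpha$. Let $\eta_m$ be the fraction of the cube not covered by the unit balls around the stored objects. Then
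$$e\ge\int_0^1\max(\eta_m,1-y^{1/a})\,dy,\qquad\text{while}\qquad\int_0^1(1-y^{1/a})\,dy=\alpha .$$
Hence $\eta_m\to0$.

Repeat the objects periodically, with multiplicity, and let $M_m(x)$ count the unit balls containing $x$. This function has mean $1$ and vanishes on a fraction at most $\eta_m$ of space. So $|M_m-1|$ has mean at most $2\eta_m$.

Choose $s_m\to\infty$ with $s_m^d\eta_m\to0$. By averaging, we can translate the configuration so that $\int_{s_mB}|M_m-1|\to0$. The number of centres in any fixed ball is then bounded, so a subsequence of the configurations converges locally. Off the boundaries of the limit balls, $M_m$ converges to the multiplicity of the limit configuration. That multiplicity is therefore $1$ almost everywhere. ∎

The maximum norm tiles in every dimension, and the 1-norm tiles for $d\le2$. A convex body that tiles by translations is a polytope with centrally symmetric facets [13]. Thus the Euclidean ball does not tile for $d\ge2$. Contrary to a remark in [1, Sect. 4.1], neither does the 1-norm ball for $d\ge3$, since its facets are simplices.

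The weighted AM–GM inequality gives, for $t,\pi\ge0$,
$$\inf_{\rho>0}\,(tq\rho^{-a}+\pi\rho)=b\,\pi^{1-\alpha}t^\alpha,\qquad b=\frac{q^\alpha}{\alpha^\alpha(1-\alpha)^{1-\alpha}} .\tag{4}$$
With $q_B$ in place of $q$, the constant becomes $b_B=((1-\alpha)v)^{\alpha-1}$.

### 4.2 Chain topology

A chain has one ingress and retrieval costs $0\le h_1<\dots<h_{N+1}=H$. The program of [1], written for a general norm, is $S=\inf_{\mathcal X}S(\mathcal X)$. The infimum is over Borel partitions $\mathcal X=(\mathcal X_1,\dots,\mathcal X_{N+1})$ of $\mathbb R^d$, and
$$S(\mathcal X)=\sum_{j\le N}q\kappa_j^{-a}\Big(\int_{\mathcal X_j}\lambda^\alpha\Big)^{1+a}+\sum_{j\le N+1}h_j\int_{\mathcal X_j}\lambda .$$
For the planar 1-norm, $q$ is the constant $\zeta$ of [1].

A sequence of allocations has the *threshold structure* if there are $\infty=t_0\ge t_1\ge\dots\ge t_{N+1}=0$ such that
$$\int_{\{t_j<\lambda<t_{j-1}\}}\lambda\,\mathbf 1\{\sigma^n\ne j\}\to0\quad\text{for every }j .$$

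Set $p_{N+1}=0$. By dilation and (4), the infimum of the value over patterns served entirely by node $j$ is
$$\varphi_j(t)=h_jt+b\,p_j^{1-\alpha}t^\alpha .$$
Hence $\varphi\le\varphi^*:=\min_j\varphi_j$. In the other direction, (3) and (4) show that every pattern satisfies
$$t(r+e)+p\cdot\rho\ \ge\ \sum_jw_j\big(h_jt+b_B\,p_j^{1-\alpha}t^\alpha\big).\tag{5}$$

Applying (4) with $\rho=\kappa_j$ to each term of the first sum in $S(\mathcal X)$ gives $S(\mathcal X)+p\cdot\kappa\ge\int\varphi^*(\lambda)$. Therefore
$$S\ \ge\ V+\int\big[\varphi^*(\lambda)-\varphi(\lambda)\big]\ \ge\ V.\tag{6}$$

The next lemma identifies ties at which two nodes do better by sharing a region.

**Lemma 4.2.** *Let $j<k$ and $t>0$ satisfy $\varphi_j(t)=\varphi_k(t)=\varphi^*(t)$. If $b\,p_k^{1-\alpha}<(b-b_B)\,p_j^{1-\alpha}$, then $\varphi(t)<\varphi^*(t)$.*

*Proof.* Put $z=h_k-h_j$. The hypotheses give
$$tz=b\,t^\alpha(p_j^{1-\alpha}-p_k^{1-\alpha})>b_B\,t^\alpha p_j^{1-\alpha}.$$
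By the formula for $b_B$, this is equivalent to
$$g:=t\int(z-\|x\|^\gamma)_+\,dx-p_j=t(1-\alpha)v\,z^{1+1/a}-p_j>0 .$$

Take a pattern served entirely by $k$, with value below $\varphi_k(t)+\eta$. Replicate it until its cube contains at least $\delta L^d$ disjoint balls of radius $z^{1/\gamma}$, where $\delta>0$ does not depend on $\eta$. Store their centres at $j$, and forward the requests in these balls to $j$.

A request at distance $s$ from the centre of its ball paid at least $h_k$, and now pays at most $h_j+s^\gamma$. The value thus falls by at least $\delta g$. Choose $\eta<\delta g$. ∎

We call a profile *regular* if it is continuous on $\mathbb R^d$ and its level sets $\{\lambda=t\}$, $t>0$, are null. Gaussian profiles are regular.

**Proposition 4.3.** *Consider any chain.*

*(a) If $B$ tiles, then for every profile $V=S$, and every asymptotically optimal sequence has the threshold structure.*

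*(b) If $B$ does not tile, then for every regular profile $V<S$. Moreover, there are $0<t'<t''<\sup\lambda$ and $\eta>0$ such that*
$$\limsup_n\int_E\lambda\,\mathbf 1\{\sigma^n=j\}\le(1-\eta)\int_E\lambda\tag{7}$$
*for every asymptotically optimal sequence, every node $j\le N+1$ and every Borel set $E\subseteq\{t'<\lambda<t''\}$. In particular, no asymptotically optimal sequence has the threshold structure.*

*Proof of (a).* Here $b=b_B$, so (5) gives $\varphi=\varphi^*$ and
$$\Delta_n\ge\sum_jw_j^n\,[\varphi_j(\lambda)-\varphi^*(\lambda)].$$
The functions $\varphi_j(t)/t$ are affine in $t^{\alpha-1}$, with increasing intercepts $h_j$. The minimizing index is therefore unique except at finitely many $t$, and it is non-increasing in $t$. This defines the thresholds. Almost everywhere on the set where $j$ is the unique minimizer, $w_j^n\to1$. Dominated convergence and Lemma 3.1 give the threshold structure.

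By (6), it remains to show that $V\ge S$. By (3), Hölder's inequality and $\int\rho_j^n\le\kappa_j$,
$$\int\lambda c^n\ge\sum_{j\le N}q\kappa_j^{-a}\Big(\int w_j^n\lambda^\alpha\Big)^{1+a}+\sum_{j\le N+1}h_j\int w_j^n\lambda .$$
The shares $w_j^n$ are constant on each cube, and only finitely many cubes use a cache. By Lyapunov's convexity theorem, each of these cubes can be split into parts carrying the fractions $w_j^n$ of both measures $\lambda\,dx$ and $\lambda^\alpha dx$. The right side thus equals $S(\mathcal X)$ for some partition. The left side tends to $V$.

*Proof of (b).* We proceed in three steps.

*Step 1: all cache prices are positive.* Otherwise, let $j$ be the first cache with $p_j=0$, so that $\varphi(t)\le h_jt$. Choose $0<s_1<s_2<\sup\lambda$ so small that $b_Bp_k^{1-\alpha}t^\alpha\ge Ht$ for all $k<j$ and $t\le s_2$.

Raise all cache prices by a small $\delta$. By (5), the new infimum is at least $h_jt+b_B\delta^{1-\alpha}t^\alpha$ for $t\in(s_1,s_2)$. For other $t$ it does not decrease. Since $\lambda$ is continuous and integrable, the set $\{s_1<\lambda<s_2\}$ is open and nonempty. So $D$ gains at least a positive multiple of $\delta^{1-\alpha}$ and loses $\delta\sum_k\kappa_k$. For small $\delta$, this contradicts the maximality of $p$.

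*Step 2: $\varphi(t)<\varphi^*(t)$ for some $t\in(0,\sup\lambda)$.* By Step 1, there is $t^*>0$ such that $\varphi^*(t)=Ht$ for $t\le t^*$ and some cache ties with the repository at $t^*$. Lemma 4.1 gives $b>b_B$, so Lemma 4.2 applies with $k=N+1$ and yields $\varphi(t^*)<\varphi^*(t^*)$. If $t^*\le\sup\lambda$, the claim follows because these concave functions are continuous on $(0,\infty)$.

Suppose that $t^*>\sup\lambda$ and the claim fails. Then $\varphi(t)=Ht$ on $(0,\sup\lambda)$, so $F=H$ there by (2). Since the level sets are null, Proposition 3.3 gives $V\ge H\int\lambda$. But $V=D(p)\le H\int\lambda-p\cdot\kappa$, which contradicts Step 1.

*Step 3: sharing.* Choose $0<t'<t''<\sup\lambda$ and $\varepsilon>0$ with $\varphi^*-\varphi\ge2\varepsilon$ on $[t',t'']$. The band $\{t'<\lambda<t''\}$ has positive measure, so (6) gives $S>V$.

Fix $s>0$ with $2^ds\max_jp_j\le\varepsilon$. For large $n$, a cube of side $L_n$ contains a grid of at most $2^dsL_n^d$ points that approximates all of it at cost at most $C_0s^{-a}$. Here $C_0$ depends only on the norm and $\gamma$.

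For $x$ in the band, add this grid to cache $j$ in $P_n(x)$, and forward all requests to $j$. (For $j=N+1$, no grid is needed.) The new pattern has value at least $\varphi_j(\lambda)$. With $C_1=H+C_0s^{-a}$, this gives
$$\varphi_j(\lambda)\le\varphi(\lambda)+\Delta_n+\varepsilon+C_1\lambda(1-w_j^n).$$
Hence $C_1\lambda(1-w_j^n)\ge\varepsilon\lambda/t''-\Delta_n$ on the band. Integrating over $E$ and using Lemma 3.1 proves (7) with $\eta=\varepsilon/(C_1t'')$.

Finally, for any thresholds, one of the sets $\{t_j<\lambda<t_{j-1}\}$ meets the band in positive measure. So (7) excludes the threshold structure. ∎

**Remark 2.** The proof of (b) uses the tie between a cache and the repository. Lemma 4.2 and Step 3 also force sharing near a tie between two caches in $(0,\sup\lambda)$, provided their prices are far enough apart.

### 4.3 Chains in the Euclidean plane

When prices are close, thresholds between caches can be exact even though the ball does not tile. Let $d=\gamma=2$, with the Euclidean norm, and put
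$$\mu_m=\frac1{2m}\Big(\cot\frac\pi m+\frac13\tan\frac\pi m\Big).$$
We use three classical facts ([10]; see also [12, Sect. 1 and Lemmas 2.3, 2.6]).

- A convex $m$-gon of area $s$ has second moment at least $\mu_ms^2$ about any point.
- In a partition of a square into convex polygons, the average number of sides is at most six.
- $q=\mu_6$.

**Proposition 4.4.** *Consider a chain in the Euclidean plane with $\gamma=2$. Let $\mathcal X$ be a partition with $\mathcal X_{N+1}=\{\lambda=0\}$ and $0<M_j:=\int_{\mathcal X_j}\sqrt\lambda<\infty$ for $j\le N$. Define $\varphi_j$ with the prices $p_j=q(M_j/\kappa_j)^2$, and assume:*

1. *$\varphi_j(\lambda)=\min_{k\le N}\varphi_k(\lambda)$ on $\mathcal X_j$, for each $j\le N$;*
2. *$\max_{j\le N}p_j\le2.4\min_{j\le N}p_j$;*
3. *$\lambda>K\max_jp_j$ wherever $\lambda>0$, with $K=C(H-h_1)^{-2}$ as in Lemma 3.4.*

*Then $V=S=S(\mathcal X)$, and every asymptotically optimal sequence has the threshold structure.*

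*Proof.* Let $y_m=1-\mu_6/\mu_m$. Direct evaluation gives
$$y_3>0.16,\quad y_4>0.037,\quad y_5>0.0091,\quad y_6=0,\quad y_7>-0.0037,\quad y_8>-0.0054 .$$
Comparison with the disc gives $\mu_m\ge1/(2\pi)$, so $y_m>-0.0077$ for all $m$. Thus $y_m\ge0.009(6-m)$ for $m\le6$, and $y_m\ge0.00375(6-m)$ for $m\ge6$. Put $\xi=0.009\min_{j\le N}p_j$. By assumption 2, $p_jy_m\ge\xi(6-m)$ for all caches $j$ and all $m\ge3$.

Fix $t>K\max_jp_j$. By Lemma 3.4, it suffices to consider patterns that forward each request to its best cache. Their cells form a power diagram in the square, so they are convex polygons. A cell of cache $j$, with $m$ sides and area $s$, contributes to $L^2$ times the value at least
$$t\mu_ms^2+th_js+p_j=s\varphi_j(t)+\big(t\mu_ms^2-2s\sqrt{t\mu_6p_j}+p_j\big)\ge s\varphi_j(t)+p_jy_m .$$
Sum over the cells of positive area and use $\sum(6-m)\ge0$. This gives $\varphi(t)=\min_{j\le N}\varphi_j(t)$.

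By assumptions 1 and 3,
$$D(p)=\sum_{j\le N}\Big(h_j\int_{\mathcal X_j}\lambda+2M_j\sqrt{qp_j}-p_j\kappa_j\Big)=S(\mathcal X).$$
Since $D(p)\le V\le S\le S(\mathcal X)$, all four are equal, and $p$ is a maximizer.

Suppose finally that cache $j$ is the unique minimizer at $t$. The formula for $\varphi(t)$ remains valid, with the same minimizer, when $h_j$ is raised by a small $\delta$. This raises $\varphi(t)$ by $t\delta$, and it raises the value of a pattern by $t\delta w_j$. Hence $\Delta_n\ge t\delta(1-w_j^n)$ at points of popularity $t$. We conclude as in Proposition 4.3(a). ∎

Such instances exist for every $N$. Choose decreasing prices within a factor 2.4, and retrieval costs that make each $\varphi_j$ minimal on an interval. Take a profile that is bounded away from zero on a bounded support and has mass in each of these intervals. Then define $\kappa_j$ from $p_j$, and let $H$ be large.

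### 4.4 Extension to equi-depth trees

In an equi-depth tree [1], requests enter only at the leaves and have a common profile. All leaf-to-root paths have the same cache sizes and retrieval costs.

The replication argument of [1] applies to the placement problem for every $n$. The cost of the tree is the $\beta$-average of the chain costs of its paths, and copying one chain allocation across each level is feasible. So the tree and the chain have the same $V_n$. A sequence is then asymptotically optimal for the tree exactly when it is so on every path. Propositions 4.3 and 4.4 therefore hold on every path of an equi-depth tree.

### 4.5 The tandem fed at both nodes

Let cache 1 be the leaf and cache 2 the parent. The retrieval costs are $(0,h,h+h_s)$ from the leaf and $(\infty,0,h_s)$ from the parent, with $h,h_s>0$.

**Proposition 4.5.** *Assume a common profile, and let $\bar t=K\max_jp_j$ with $K$ as in Lemma 3.4. On Borel subsets of $\{\lambda>\bar t\}$, the conclusions of Proposition 3.3 hold with $R_n$ replaced by $\mathbf 1\{\sigma_1^n=2\}$ and $F$ by $F/(\beta_1h)$. Thus, above $\bar t$, the fraction of leaf requests served by the parent is asymptotically non-increasing in popularity. If $\lambda$ has bounded support, then $\bar t\to0$ as $h_s\to\infty$.*

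*Proof.* Let $t>\bar t$. By Lemma 3.4, lowering both repository costs by a small $\delta$ does not change $\varphi(t)$. Hence $\Delta_n\ge t\delta\sum_i\beta_iw^n_{i3}$ at points of popularity $t$. By Lemma 3.1, the repository serves a vanishing rate of requests in $\{\lambda>\bar t\}$. Apart from those requests, $R_n=\beta_1h\,\mathbf 1\{\sigma^n_1=2\}$.

For the last claim, Proposition 3.2 shows that the limit cost with halved caches is at least $p\cdot\kappa/2$. Uniform grids on the support bound that cost independently of $h_s$. So $p$ stays bounded, while $K\to0$. ∎

## 5. A convex program for arbitrary networks

We have no closed form for $\Phi$ in general, but the limit cost has an explicit approximation. No common profile is needed here. For $\rho\in\mathbb R_+^N$, put
$$\Theta_i(y,\rho)=v\sum_{j\le N}\rho_j\,(y-h_{ij})_+^{1/a}.$$
For densities $\rho_j(x)\ge0$ with $\int\rho_j=\kappa_j$, define
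$$\Psi(\rho)=\sum_i\int\lambda_i(x)\int_0^{h_{i,N+1}}\exp\big(-\Theta_i(y,\rho(x))\big)\,dy\,dx .$$
Since $\Theta_i$ is linear in $\rho$, the functional $\Psi$ is convex.

**Proposition 5.1.** *Fill each cache $j$ with $\lfloor\kappa_jn\rfloor$ independent samples from the density $\rho_j/\kappa_j$, independently across caches. The expected cost tends to $\Psi(\rho)$, and*
$$V\le\inf_\rho\Psi(\rho)\le\Gamma(2+\gamma/d)\,V .$$

*Proof.* At a Lebesgue point $x$ of $\rho$, and for $y<h_{i,N+1}$, the probability that $u_i(x)>y$ tends to $\exp(-\Theta_i(y,\rho(x)))$. Dominated convergence gives the first claim, and hence the lower bound.

For the upper bound, fix a pattern and an ingress $i$, and write $\Theta(y)=\Theta_i(y,\rho)$. Let $T(s)$ be the length of the interval $\{y\in[0,h_{i,N+1}]:\Theta(y)\le s\}$. The union bound and Fubini's theorem give
$$c_i\ge\int_0^{h_{i,N+1}}(1-\Theta)_+\,dy=\int_0^1T(s)\,ds,\qquad \int_0^{h_{i,N+1}}\exp(-\Theta)\,dy=\int_0^\infty T(s)\exp(-s)\,ds .$$

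For $k\ge1$ we have $\Theta(y/k)\le k^{-1/a}\Theta(y)$, so $T(s)/s^a$ is non-increasing. The function
$$m(s)=\Gamma(2+a)\mathbf 1\{s\le1\}-\exp(-s)$$
is non-negative on $(0,1]$ and negative afterwards, and $\int_0^\infty s^am(s)\,ds=0$. Hence $\int Tm\ge T(1)\int s^am=0$, which yields
$$\int_0^{h_{i,N+1}}\exp(-\Theta)\,dy\le\Gamma(2+a)\,c_i .$$

Apply this to the local patterns of an asymptotically optimal sequence. By Lemma 3.1, $\Psi(\rho^n)\le\Gamma(2+a)V+o(1)$. Increasing $\rho^n_j$ until its integral is $\kappa_j$ does not increase $\Psi$. ∎

The factor does not depend on the network, the demand or the norm. For $\gamma=1$, it is below $1.33$ in the plane and below $1.005$ for $d=100$.

## 6. Conclusions

The threshold structure of [1] combines two properties: popular objects are retrieved more cheaply, and each region is served by one node. In the large-cache limit, the first holds on average in every network with a common profile. On chains with a regular profile, the second holds exactly for norms whose ball tiles.

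All results are asymptotic at fixed dimension, and we give no rate of convergence. The ordering concerns the rate-weighted mean over ingress nodes, and we do not claim it for each ingress separately. The optimal local patterns for general networks, including the tandem, remain to be determined.

## Appendix A. Proof of Proposition 3.2

*Lower bound.* For any $p\ge0$ and any sequence of allocations, Lemma 3.1 and $\int\rho^n\le\kappa$ give
$$\mathcal C_n(A^n)\ge D(p)+\int\Delta_n+o(1).$$
Both claims follow once we find $p\ge0$ with $\limsup V_n\le D(p)$.

*Mixtures.* Let $P_0$ be the empty pattern. A *mixture* consists of optimally forwarded patterns $P_1,\dots,P_m$ and Borel weights $\theta_1,\dots,\theta_m\ge0$ of bounded support, with $\theta_0:=1-\sum_{k\ge1}\theta_k\ge0$. Its cost and storage are
$$\sum_{k\ge0}\int\theta_k\,\boldsymbol\lambda\cdot c(P_k)\qquad\text{and}\qquad\sum_{k\ge1}\rho(P_k)\int\theta_k .$$
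For $z\in\mathbb R^N_+$, let $W(z)$ be the infimum of the cost over mixtures with storage at most $z$.

The function $W$ is finite, convex and non-increasing. It therefore has a subgradient $-p$, with $p\ge0$, at the interior point $\kappa$. Every mixture then satisfies
$$\text{cost}+p\cdot\text{storage}\ge W(\kappa)+p\cdot\kappa .$$

Choose optimally forwarded patterns $P_1,P_2,\dots$ whose vectors $(c,\rho)$ are dense among those of all such patterns. At each $x\in mB$, give weight one to the first of $P_0,\dots,P_m$ that minimizes $\boldsymbol\lambda(x)\cdot c+p\cdot\rho$. Use $P_0$ elsewhere. By dominated convergence, the left side tends to $\int\Phi(\boldsymbol\lambda,p)$ as $m\to\infty$. Hence $W(\kappa)\le D(p)$.

*Realization.* Fix a mixture with storage at most $\kappa$, and a grid of cubes. Denote averages over these cubes by bars. Split each cube into slabs of relative volumes $\bar\theta_k$. For $k\ge1$, pack the $k$-th slab with whole copies of $P_k$, shrunk by $n^{-1/d}$.

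Cache $j$ receives at most $\kappa_jn$ objects. Only finitely many slabs are packed, so the volume left unfilled in them tends to zero. A request in a copy pays at most its cost in the pattern, and no request pays more than its repository cost. For the request densities $\bar\lambda_i$, the upper limit of the cost is therefore at most
$$\sum_k\int\bar\theta_k\,\bar{\boldsymbol\lambda}\cdot c(P_k)=\sum_k\int\theta_k\,\bar{\boldsymbol\lambda}\cdot c(P_k).$$
Replacing $\bar\lambda_i$ by $\lambda_i$ changes both this bound and the allocation's cost by at most $H\sum_i\|\lambda_i-\bar\lambda_i\|_1$. This error vanishes as the grid is refined. Thus $\limsup V_n\le W(\kappa)\le D(p)$. ∎

## References

[1] M. Garetto, E. Leonardi, G. Neglia, Content placement in networks of similarity caches, *Computer Networks* 201 (2021) 108570. Section numbers refer to arXiv:2102.04974.

[2] G. Neglia, M. Garetto, E. Leonardi, Similarity caching: theory and algorithms, *IEEE/ACM Trans. Networking* 30 (2022) 475–486.

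[3] J. Zhou, O. Simeone, X. Zhang, W. Wang, Adaptive offline and online similarity-based caching, arXiv:2010.07585.

[4] T. Si Salem et al., Towards inference delivery networks: distributing machine learning with optimality guarantees, arXiv:2105.02510.

[5] B. Atalar, X. Liu, J. Zuo, S. Wang, W. Chen, C. Joe-Wong, Continuous semantic caching for low-cost LLM serving, arXiv:2604.20021.

[6] P. L. Zador, Asymptotic quantization error of continuous signals and the quantization dimension, *IEEE Trans. Inform. Theory* 28 (1982) 139–149.

[7] S. Graf, H. Luschgy, *Foundations of Quantization for Probability Distributions*, Lecture Notes in Mathematics 1730, Springer, 2000.

[8] S. Dereich, C. Vormoor, The high resolution vector quantization problem with Orlicz norm distortion, arXiv:1010.4248.

[9] D. P. Bourne, B. Schmitzer, B. Wirth, Semi-discrete unbalanced optimal transport and quantization, *European J. Appl. Math.* (2025); arXiv:1808.01962.

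[10] L. Fejes Tóth, *Lagerungen in der Ebene, auf der Kugel und im Raum*, 2nd ed., Springer, 1972.

[11] D. P. Bourne, M. A. Peletier, F. Theil, Optimality of the triangular lattice for a particle system with Wasserstein interaction, *Comm. Math. Phys.* 329 (2014) 117–140.

[12] D. P. Bourne, R. Cristoferi, Asymptotic optimality of the triangular lattice for a class of optimal location problems, arXiv:2012.12129.

[13] P. McMullen, Convex bodies which tile space by translation, *Mathematika* 27 (1980) 113–121.
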